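# A link between the kernel of the mapping for rank-L detection and the matrices of rank larger than L

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nion and De Lathauwer compute the decomposition of an $I\times J\times K$ tensor in rank-$(L,L,1)$ terms from the kernel of a matrix built from minors of order $L+1$. Their method needs this kernel to be accounted for by the matrices of rank at most $L$ in the span $U$ of the slices. In this paper, we ask what else can contribute to the kernel. We work over $\mathbb C$ and suppose that $U$ contains finitely many matrices of rank at most $L$, up to scaling. We show that spurious solutions can occur only if, for some $q\ge1$ with $L+q<\min(I,J)$, the matrices of rank at most $L+q$ in $U$ form a set of dimension larger than $2q$. No genericity is assumed. For every $q$, the value $2q$ is optimal when $L$ is large enough. For every $L$, including $L=1$, it cannot be replaced by $13q$. As an application, for $L\ge2$ the method computes generic decompositions in $R\le\min(K,I+J-2L-1)$ terms. This is its exact generic range when $L$ is large enough in terms of $I-L$ and $J-L$.

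**Key words.** Multilinear Algebra, Block Component Decomposition, Rank Detection, Simultaneous Matrix Diagonalization, Determinantal Variety, Linear Syzygies.

**AMS subject classifications.** 15A69, 13D02, 14M12

## 1 Introduction

Many tensor decompositions amount to finding the low-rank matrices in a linear space of matrices. The rank constraint is a system of polynomial equations, and a successful strategy is to treat each monomial as an independent unknown. De Lathauwer [4] used this strategy to reduce the PARAFAC decomposition to the Simultaneous Diagonalization (SD) of a set of matrices. Nion and De Lathauwer [13] extended it to the Block-Component-Decomposition in rank-$(L,L,1)$ terms, denoted by BCD-$(L,L,1)$. They introduced a mapping $\Phi_L$ for rank-$L$ detection, and obtained the terms from the kernel of a matrix $\tilde{\mathbf P}$ built from $\Phi_L$. The same linear system is the first level of a hierarchy that certifies entanglement of subspaces [10].

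Let $U$ be the span of the $I\times J$ slices of the tensor and let $R=\dim U$. Every nonzero matrix of rank at most $L$ in $U$ yields an element of the kernel of $\tilde{\mathbf P}$. The kernel may also contain spurious elements, and then the SD-based algorithm fails, even if the decomposition is unique. In [13], this is ruled out by an assumption of linear independence. Later work has studied such assumptions for generic data [3, 11].

For a given tensor, uniqueness depends only on the ranks of the matrices in $U$. We ask what these ranks say about the algorithm: *which matrices must $U$ contain if the kernel has a spurious element?* To our knowledge, this question has not been addressed. The closest result is the restriction theorem of Eisenbud, Green, Hulek and Popescu [7, Theorems 1.1, 1.2 and Remark 1.5]. Combined with the Lascoux resolution [12], it excludes spurious solutions for a finite solution set if $R\le3$ or $\min(I,J)=L+1$. In all other formats, the resolution has nonlinear syzygies after three steps, whatever the size of the slices.

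We make three contributions.

i) Suppose that $U$ contains finitely many matrices of rank at most $L$, up to scaling. Suppose also that those of rank at most $L+q$ form a set of dimension at most $2q$, for $1\le q<\min(I-L,J-L,\lfloor R/2\rfloor)$. We prove that there are then no spurious solutions, and that all matrices of rank at most $L$ follow from a joint eigenvalue problem. In particular, for any $U$ with $R\ge2$, a nonzero kernel implies that $U$ contains a nonzero matrix of rank less than $L+\lfloor R/2\rfloor$.

ii) We show that $2q$ cannot be replaced by $2q+1$, even for a single $q$, if $L$ is large in terms of $q$. We also construct, for every $L$, spaces of arbitrarily large dimension $R$ that have a nonzero kernel although all their nonzero matrices have rank above $R/12$. Hence, for no value of $L$ can $2q$ be replaced by $13q$.

iii) We derive a guarantee for the BCD-$(L,L,1)$ in which one factor matrix is generic and the two others only satisfy explicit rank conditions. For $L\ge2$ and generic data, it gives the range $R\le\min(K,I+J-2L-1)$. This proves the bound stated in [13] when $L$ is large in terms of $I-L$ and $J-L$.

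The proof of i) follows the cohomological method of [7, 9]. The new step is to discard the nonlinear syzygies altogether. The complex that remains is not exact, but Akin and Weyman [1] have computed its homology, and this is where the matrices of rank $L+q$ appear.

Section 2 contains the prerequisites and Section 3 recalls the BCD-$(L,L,1)$. In Section 4, we prove the criterion. In Section 5, we apply it to the BCD-$(L,L,1)$. Section 6 deals with sharpness, and Section 7 concludes the paper.

**Notation.** Tensors, matrices and vectors are written as $\mathcal T$, $\mathbf X$ and $\mathbf x$. All data are complex and exact. We assume $1\le L<\min(I,J)$ throughout. We set $C_n^k=\frac{n!}{k!(n-k)!}$ and $y_+=\max(y,0)$. The support of a vector is the set of indices of its nonzero entries. A property is generic if it holds outside a proper algebraic subset. The dimension of a set of matrices is its affine dimension, so that the multiples of one nonzero matrix form a set of dimension 1.

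## 2 Algebraic prerequisites

**Definition 2.1. (Slice space and rank loci)** *The slice space of a nonzero tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ is the span $U$ of its $K$ slices of size $I\times J$. We set $R=\dim U$ and*
$$U_\rho=\{\mathbf X\in U \mid \operatorname{rank}\mathbf X\le\rho\}.$$

We choose a basis $\mathbf E_1,\dots,\mathbf E_R$ of $U$ and write $\mathbf E(\mathbf x)=\sum_r x_r\mathbf E_r$. Let $S=\mathbb C[x_1,\dots,x_R]$, and let $\mathfrak a\subset S$ be the ideal generated by the minors of order $L+1$ of $\mathbf E(\mathbf x)$. The subspaces of forms of degree $d$ are $S_d$ and $\mathfrak a_d$.

**Definition 2.2. (Mapping for rank-L detection [13])** *$\Phi_L$ is the symmetric multilinear mapping of $L+1$ matrices such that $\Phi_L(\mathbf X,\dots,\mathbf X)$ lists the minors of order $L+1$ of $\mathbf X$, multiplied by $(L+1)!$. The $C_I^{L+1}C_J^{L+1}\times C_{R+L}^{L+1}$ matrix $\tilde{\mathbf P}$ is the matrix of the linear system*
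$$\sum_{r_1,\dots,r_{L+1}=1}^R m_{r_1\dots r_{L+1}}\,\Phi_L(\mathbf E_{r_1},\dots,\mathbf E_{r_{L+1}})=0,\tag{1}$$
*in which the unknown $\mathcal M$ is a symmetric tensor of order $L+1$.*

**Property 2.3** *Identify $\mathcal M$ with the linear functional $\mu$ on $S_{L+1}$ given by $\mu(x_{r_1}\cdots x_{r_{L+1}})=m_{r_1\dots r_{L+1}}$. Then $\ker\tilde{\mathbf P}$ consists of the functionals that vanish on $\mathfrak a_{L+1}$.*

**Proof.** By multilinearity, the left-hand side of (1) results from applying $\mu$ to each entry of $\Phi_L(\mathbf E(\mathbf x),\dots,\mathbf E(\mathbf x))$. These entries span $\mathfrak a_{L+1}$. ■

In particular, the dimension of the kernel does not depend on the basis of $U$.

**Definition 2.4. (Number of low-rank matrices)** *Suppose that $\dim U_L\le1$, so that $\mathfrak a$ defines a finite, possibly empty, scheme $Z\subset\mathbb P^{R-1}$. Let $\ell=\sum_r\ell_rx_r$ be a linear form that vanishes at no point of $Z$, and let*
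$$\mathscr A=S/(\mathfrak a+(\ell-1)).$$
*We call $N=\dim_{\mathbb C}\mathscr A$ the number of matrices of rank at most $L$ in $U$. They are counted up to scaling and with multiplicity.*

We write $\pi_d:S_d\to\mathscr A$ for the quotient map. After division by $\ell^d$, it is the restriction map $S_d\to H^0(\mathscr O_Z(d))$.

**Definition 2.5. (Spurious solution)** *Every linear functional $\lambda$ on $\mathscr A$ yields a solution $\lambda\circ\pi_{L+1}$ of (1). A solution that is not of this form is called spurious.*

For instance, if $Z$ consists of points $\mathbf w_1,\dots,\mathbf w_N$ of multiplicity one, the solutions that are not spurious are the linear combinations of the rank-1 tensors $\mathbf w_n\circ\cdots\circ\mathbf w_n$.

## 3 Decomposition in rank-(L,L,1) terms

### 3.1 Algebraic model

A BCD-$(L,L,1)$ of $\mathcal T$ is an expression [5]
$$\mathcal T=\sum_{r=1}^R\mathbf X_r\circ\mathbf c_r,\qquad \mathbf X_r=\mathbf A_r\cdot\mathbf B_r^T,\tag{2}$$
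in which $\mathbf A_r\in\mathbb C^{I\times L}$ and $\mathbf B_r\in\mathbb C^{J\times L}$ have rank $L$. We collect the factors in $\mathbf A=[\mathbf A_1\dots\mathbf A_R]$, $\mathbf B=[\mathbf B_1\dots\mathbf B_R]$ and $\mathbf C=[\mathbf c_1\dots\mathbf c_R]$. The SD-based algorithm of [13] computes (2), and certifies its uniqueness, under two assumptions.

- **Assumption 1:** $\mathbf C$ has full column rank and $\mathbf X_1,\dots,\mathbf X_R$ are linearly independent.
- **Assumption 2:** the family $\Omega_L$ of all $\Phi_L(\mathbf X_{u_1},\dots,\mathbf X_{u_{L+1}})$, with $u_1\le\dots\le u_{L+1}$ not all equal, is linearly independent.

Under Assumption 1, the $\mathbf X_r$ form a basis of $U$. In this basis, $\tilde{\mathbf P}$ has $R$ zero columns, and its other columns are nonzero multiples of the members of $\Omega_L$. Assumption 2 therefore means that $\dim\ker\tilde{\mathbf P}=R$.

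### 3.2 Known bounds

Let $K\ge R$. Generic uniqueness of (2) was proved in [5] for
$$\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)\ge R+2,\tag{3}$$
and in [6] for $R\le(I-L)(J-L)$. The latter result does not come with an algorithm.

A comparison of the numbers of rows and columns shows that Assumption 2 requires
$$C_I^{L+1}C_J^{L+1}\ge C_{R+L}^{L+1}-R.\tag{4}$$
It is stated in [13] that (4) is also generically sufficient. The proof relies on a generalization of a lemma of [4] that was refuted in [11, Appendix A], and the generalization fails as well. Indeed, the 18-dimensional space $\mathrm{Sym}^2\mathbb C^3\otimes\mathbb C^3$ contains every vector $\mathbf c_1\otimes\mathbf c_1\otimes\mathbf c_2$, contrary to [13, Lemma 8.1]. In [6], the bound (4) is listed as one that has to be verified for each format.

The generic guarantee of Johnston, Lovitz and Vijayaraghavan [11, Corollary 4] is
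$$R\le\frac{(IJ+L)\,C_I^{L+1}C_J^{L+1}}{(L+1)!\;C_{IJ+L}^{L+1}}.\tag{5}$$
Its right-hand side is at most $(I-L)(J-L)/((L+1)!)^2$. For $L=1$, it has been improved by a factor of about two in [3]. These generic results do not say which tensors are exceptional.

## 4 A criterion for the absence of spurious solutions

### 4.1 Preliminary Lemmas

We start with the description of the first linear strand of the Lascoux resolution. It is [1, Theorem 2], in the form given in [14, Section 2.3 and Theorem 2.1], with $r=L+1$ and $s=1$.

**Theorem 4.1 (Akin and Weyman)** *Over the ring of polynomials in the entries of an $I\times J$ matrix, there is a finite complex $\cdots\to F_1\to F_0$ of finitely generated graded free modules with the following properties.*

*(i) $F_i$ is generated in degree $L+1+i$.*

*(ii) The homology vanishes in odd positions.*

*(iii) For $q\ge0$, the homology in position $2q$ is isomorphic, as a graded module, to the smallest $GL_I\times GL_J$-invariant ideal that contains the $(q+1)$th powers of the minors of order $L+q+1$.*

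For $q=0$, the ideal in (iii) is generated by the minors of order $L+1$. If $L+q<\min(I,J)$, its zero set consists of the matrices of rank at most $L+q$. Otherwise, it is the zero ideal.

We need to restrict this complex to a linear subspace. Let $\Lambda$ be a linear subspace of a projective space $\mathbb P$. Let $\mathscr K$ be the Koszul complex of independent linear forms that define $\Lambda$, placed in cohomological degrees $\le0$. It is a locally free resolution of $\mathscr O_\Lambda$. For a coherent sheaf $\mathscr N$ on $\mathbb P$, we consider the hypercohomology groups
$$\mathbb H^j(\mathscr N)\overset{def}{=}\mathbb H^j(\mathbb P,\mathscr N\otimes\mathscr K).$$

**Properties of $\mathbb H^j$.**

a) A short exact sequence of sheaves induces a long exact sequence, because the terms of $\mathscr K$ are locally free.

b) We have $\mathbb H^j(\mathscr O(d))=H^j(\Lambda,\mathscr O_\Lambda(d))$. This group vanishes if $j\ge1$ and $d\ge-j$.

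c) We have $\mathbb H^j(\mathscr N)=0$ if $j>\dim(\Lambda\cap\operatorname{supp}\mathscr N)$. If this intersection is finite, then $\mathbb H^0(\mathscr N)=H^0(\mathscr N\otimes\mathscr O_\Lambda)$.

Property c) follows from the spectral sequence $H^p(\mathscr Tor_i(\mathscr N,\mathscr O_\Lambda))\Rightarrow\mathbb H^{p-i}(\mathscr N)$, in which all sheaves are supported on $\Lambda\cap\operatorname{supp}\mathscr N$.

For a resolution, the next lemma is essentially the restriction theorem of [7]. The idea of tolerating homology with small support goes back to [9].

**Lemma 4.2** *Let $S$ be the homogeneous coordinate ring of $\Lambda$ and let $t\ge2$. Let $\cdots\to\mathscr F_1\to\mathscr F_0$ be a finite complex of direct sums of line bundles on $\mathbb P$, with homology sheaves $\mathscr H_i$. Assume the following.*

*(i) $\mathscr H_0$ is an ideal sheaf whose zero scheme meets $\Lambda$ in a finite, possibly empty, scheme $Z$.*

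*(ii) $\mathscr F_i$ is a sum of copies of $\mathscr O(-t-i)$ for $0\le i\le\dim\Lambda$.*

*(iii) $\mathbb H^j(\mathscr H_i(d))=0$ whenever $j>i\ge1$ and $d\ge0$.*

*Let $\mathfrak a\subset S$ be generated by the restrictions of the forms of degree $t$ that define $\mathscr F_0\to\mathscr H_0\subset\mathscr O$. Then the map $S_d\to H^0(\mathscr O_Z(d))$ is surjective for $d\ge t-1$, and its kernel is $\mathfrak a_d$ for $d\ge t$.*

**Proof of Lemma 4.2** Let $\mathscr B_i\subset\mathscr Z_i\subset\mathscr F_i$ be the boundaries and the cycles. Fix $e\in\{0,1\}$ and $d\ge t-e$. We first show, by descending induction on $i$, that
$$\mathbb H^{i+1+e}(\mathscr B_i(d))=0\qquad\text{for all } i\ge0.\tag{6}$$
For large $i$, we have $\mathscr B_i=0$. Suppose that (6) holds for some $i\ge1$. The sequence $0\to\mathscr B_i\to\mathscr Z_i\to\mathscr H_i\to0$ and (iii) give $\mathbb H^{i+1+e}(\mathscr Z_i(d))=0$. The sequence $0\to\mathscr Z_i\to\mathscr F_i\to\mathscr B_{i-1}\to0$ gives the exact sequence
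$$\mathbb H^{i+e}(\mathscr F_i(d))\to\mathbb H^{i+e}(\mathscr B_{i-1}(d))\to\mathbb H^{i+1+e}(\mathscr Z_i(d)).$$
If $i>\dim\Lambda$, the first group vanishes by c). If $i\le\dim\Lambda$, it vanishes by (ii) and b), since $d-t-i\ge-(i+e)$. Hence (6) holds for $i-1$.

We now use the two sequences
$$0\to\mathscr B_0\to\mathscr F_0\to\mathscr H_0\to0,\qquad 0\to\mathscr H_0\to\mathscr O\to\mathscr O/\mathscr H_0\to0.$$
By (i), b) and c), the second one gives the exact sequence
$$\mathbb H^0(\mathscr H_0(d))\to S_d\to H^0(\mathscr O_Z(d))\to\mathbb H^1(\mathscr H_0(d)).\tag{7}$$

Let $d\ge t-1$. We have $\mathbb H^1(\mathscr F_0(d))=0$ by b), and $\mathbb H^2(\mathscr B_0(d))=0$ by (6) with $e=1$. The last group in (7) therefore vanishes, which proves surjectivity.

Let $d\ge t$. By (6) with $e=0$, the map $\mathbb H^0(\mathscr F_0(d))\to\mathbb H^0(\mathscr H_0(d))$ is surjective. The image of the first map in (7) is thus the image of $\mathbb H^0(\mathscr F_0(d))$ in $S_d$, which is $\mathfrak a_d$. ■

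### 4.2 The kernel of $\tilde{\mathbf P}$

We can now answer the question of the introduction.

**Theorem 4.3** *Let $U$ be the slice space of any nonzero $I\times J\times K$ tensor. Suppose that $\dim U_L\le1$ and that*
$$\dim U_{L+q}\le2q\qquad\text{for }\ 1\le q<\min\left(I-L,\ J-L,\ \lfloor R/2\rfloor\right).\tag{8}$$
*Then (1) has no spurious solution, and $\dim\ker\tilde{\mathbf P}$ equals the number $N$ of matrices of rank at most $L$ in $U$. Moreover, $\pi_L$ is surjective.*

**Proof of Theorem 4.3** We apply Lemma 4.2 with $\mathbb P=\mathbb P(\mathbb C^{I\times J})$, $\Lambda=\mathbb P(U)$ and $t=L+1$, to the complex of sheaves associated with Theorem 4.1. Conditions (i) and (ii) of the lemma hold, and $\mathfrak a$ is the ideal of Section 2. In (iii), only the positions $i=2q$ with $1\le q<\min(I,J)-L$ have to be considered, since the other $\mathscr H_i$ with $i\ge1$ vanish.

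Let $j\ge2q+1$ and $d\ge0$. If $q\ge\lfloor R/2\rfloor$, then $j\ge R>\dim\Lambda$, and $\mathbb H^j(\mathscr H_{2q}(d))=0$ by c).

Otherwise, (8) applies to $q$. Since $\mathscr H_{2q}$ is an ideal sheaf, we have the exact sequence
$$\mathbb H^{j-1}\big((\mathscr O/\mathscr H_{2q})(d)\big)\to\mathbb H^j(\mathscr H_{2q}(d))\to\mathbb H^j(\mathscr O(d)).$$
The last group vanishes by b). The support of $\mathscr O/\mathscr H_{2q}$ meets $\Lambda$ in the projectivization of $U_{L+q}$, which has dimension at most $2q-1<j-1$. The first group therefore vanishes by c). This proves (iii).

By the lemma, $\pi_L$ is surjective and $\pi_{L+1}$ induces an isomorphism $S_{L+1}/\mathfrak a_{L+1}\to\mathscr A$. The theorem now follows from Property 2.3. ■

Condition (8) is void if $R\le3$ or $\min(I,J)=L+1$, which are the cases covered by [7]. For $R=4$ and $R=5$, it involves at most the single locus $U_{L+1}$.

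The theorem also limits the error that rank detection can make on an arbitrary space of matrices.

**Corollary 4.4** *If $R\ge2$ and $\ker\tilde{\mathbf P}\ne0$, then $U$ contains a nonzero matrix of rank at most $L+\lfloor R/2\rfloor-1$.*

**Proof of Corollary 4.4** Otherwise $U_{L+q}=\{0\}$ for $0\le q<\lfloor R/2\rfloor$. Then $N=0$ and (8) holds, so that the kernel is zero. ■

In the language of [10], the first level of the hierarchy determines the minimal Schmidt rank of every $R$-dimensional subspace with an additive error smaller than $R/2$, whatever the local dimensions.

### 4.3 Computational aspect

Theorem 4.3 allows $N>R$ and multiple points. The low-rank matrices can still be read off from the kernel, by the classical eigenvalue method for polynomial systems [2, Chapters 2 and 4].

Let $\mathcal M_1,\dots,\mathcal M_N$ be a basis of the kernel. For $r=1,\dots,R$, let $\mathbf H_r$ be the $R^L\times N$ matrix whose $n$th column holds the entries of $\mathcal M_n$ with first index $r$. Let $\mathbf H=\sum_r\ell_r\mathbf H_r$, with $\ell$ as in Definition 2.4. A generic $\ell$ is suitable.

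**Corollary 4.5** *Under the assumptions of Theorem 4.3, $\mathbf H$ has full column rank and the $R$ matrices $\mathbf H^\dagger\cdot\mathbf H_r$ commute. Their joint eigenvalues are the vectors $\mathbf w$ such that $\operatorname{rank}\mathbf E(\mathbf w)\le L$ and $\ell(\mathbf w)=1$. If all multiplicities are one, these matrices are simultaneously diagonalizable.*

**Proof of Corollary 4.5** The $\mathcal M_n$ correspond to a basis $\lambda_1,\dots,\lambda_N$ of the dual of $\mathscr A$. Let $g$ run through the products $x_{r_2}\cdots x_{r_{L+1}}$. The $n$th column of $\mathbf H_r$ lists the values $\lambda_n(x_rg)$, and that of $\mathbf H$ lists the values $\lambda_n(g)$. The products $g$ span $\mathscr A$ because $\pi_L$ is surjective. Hence $\mathbf H$ has full column rank, and $\mathbf H^\dagger\cdot\mathbf H_r$ represents the transpose of the multiplication by $x_r$ on $\mathscr A$. The claims follow by splitting $\mathscr A$ into its local factors. ■

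## 5 Consequences for the BCD-(L,L,1)

### 5.1 A deterministic condition

Let the rows of $\mathbf G_r$ be a basis of the left null space of $\mathbf X_r$, and let the columns of $\mathbf G_r'$ be a basis of its right null space. We consider two conditions.

- **(U)** Every combination $\sum_rx_r\mathbf X_r$ with at least two nonzero coefficients has rank larger than $L$.
- **(T)** For every $r$, the $R-1$ matrices $\mathbf G_r\cdot\mathbf X_s\cdot\mathbf G_r'$, $s\ne r$, are linearly independent.

Under Assumption 1, the decompositions of $\mathcal T$ in $R$ terms with $\operatorname{rank}\mathbf X_r\le L$ correspond to the bases of $U$ contained in $U_L$. Condition (U) thus expresses essential uniqueness. Condition (T) is its first-order counterpart: it says that $U$ meets the tangent space to the rank-$L$ matrices at $\mathbf X_r$ only along $\mathbf X_r$.

**Theorem 5.1** *Let (2) satisfy Assumption 1. Then Assumption 2 implies (U) and (T). If (8) holds, then (U) and (T) imply Assumption 2.*

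**Proof of Theorem 5.1** Take $\mathbf E_r=\mathbf X_r$. The minors vanish at the $R$ coordinate points of $\mathbb P^{R-1}$, and (U) says that they have no other common zero. The differentials of the minors at $\mathbf X_r$ define the space $\{\mathbf Y\mid\mathbf G_r\cdot\mathbf Y\cdot\mathbf G_r'=0\}$. Hence (T) says that each coordinate point is an isolated zero of multiplicity one. Together, (U) and (T) mean that $\dim U_L=1$ and $N=R$.

Under Assumption 2, $\mathfrak a_{L+1}$ is spanned by the monomials other than the pure powers. It then contains all $x_r^Lx_s$ with $s\ne r$, so that $\dim U_L=1$ and $N=R$. Conversely, if (U), (T) and (8) hold, then $\dim\ker\tilde{\mathbf P}=R$ by Theorem 4.3. ■

For instance, let $R\ge2$ and suppose that every combination with at least two nonzero coefficients has rank at least $L+\lfloor R/2\rfloor$. Then (U) and (8) hold, and Assumption 2 reduces to (T).

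### 5.2 A bound with only one generic factor matrix

In applications, $\mathbf B$ often has a Toeplitz or Vandermonde structure, or entries from a finite alphabet. We now fix $\mathbf B$, with blocks of rank $L$, and let only $\mathbf A$ be generic. For $\Sigma\subset\{1,\dots,R\}$, we denote by $b_\Sigma$ the rank of the matrix formed by the blocks $\mathbf B_r$, $r\in\Sigma$.

**Lemma 5.2** *The following statements hold for generic $\mathbf A$.*

*(i) For all nonempty $\Sigma$ and all $\rho\ge0$, the set of vectors $\mathbf x$ with support $\Sigma$ and $\operatorname{rank}\sum_rx_r\mathbf X_r\le\rho$ is empty or has dimension at most*
$$|\Sigma|-(I-\rho)_+(b_\Sigma-\rho)_+.$$

*(ii) If $|\Sigma|\le(I-L)(b_\Sigma-L)$ whenever $|\Sigma|\ge2$, then the $\mathbf X_r$ are linearly independent and satisfy (U) and (T).*

**Proof of Lemma 5.2** (i) Fix $\mathbf x$ with support $\Sigma$. The linear map $\mathbf A\mapsto\sum_rx_r\mathbf A_r\cdot\mathbf B_r^T$ is onto the space of matrices whose $I$ rows lie in a fixed space of dimension $b_\Sigma$. In that space, the matrices of rank at most $\rho$ have codimension $c=(I-\rho)_+(b_\Sigma-\rho)_+$. The pairs $(\mathbf x,\mathbf A)$ that satisfy the rank condition therefore form a set of dimension $|\Sigma|+ILR-c$. Its fiber over a generic $\mathbf A$ is empty or has dimension at most $|\Sigma|-c$.

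(ii) The sets in (i) are invariant under scaling, so they are empty if the bound is not positive. With $\rho=L$, this gives (U), and hence linear independence.

For (T), fix $r$ and $\mathbf A_r$ of rank $L$. Let $\mathbf x$ have nonempty support $\Sigma$ with $r\notin\Sigma$. The condition
$$\sum_{s\in\Sigma}x_s(\mathbf G_r\cdot\mathbf A_s)\cdot(\mathbf B_s^T\cdot\mathbf G_r')=0$$
consists of $(I-L)(b_{\Sigma\cup\{r\}}-L)>|\Sigma|$ independent linear equations in the $\mathbf A_s$. By the same dimension count, no such $\mathbf x$ satisfies it when the $\mathbf A_s$ are generic. ■

**Theorem 5.3** *Let $\mathbf C$ have full column rank, and let $\mathbf B$ be any matrix with blocks of rank $L$ such that*
$$|\Sigma|+2L\le b_\Sigma+\min(b_\Sigma,I-1)\qquad\text{whenever }|\Sigma|\ge2.\tag{9}$$
*Then Assumptions 1 and 2 hold for generic $\mathbf A$.*

**Proof of Theorem 5.3** Let $|\Sigma|\ge2$ and $\rho=L+q<I$, with $q\ge0$. If $\rho<b_\Sigma$, then (9) gives
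$$(I-\rho)(b_\Sigma-\rho)\ge I+b_\Sigma-2\rho-1\ge|\Sigma|-2q.\tag{10}$$
Since (9) forces $b_\Sigma>L$, we may take $q=0$ in (10). Lemma 5.2(ii) then yields Assumption 1, (U) and (T).

Now let $q\ge1$, and split $U_{L+q}$ according to the support $\Sigma$ of $\mathbf x$. The parts with $|\Sigma|\le1$ have dimension at most 1. If $|\Sigma|\ge2$ and $\rho<b_\Sigma$, the dimension is at most $2q$ by (10) and Lemma 5.2(i). If $|\Sigma|\ge2$ and $\rho\ge b_\Sigma$, it is at most $|\Sigma|\le2(b_\Sigma-L)\le2q$ by (9). Thus (8) holds and Theorem 5.1 applies. ■

**Corollary 5.4** *Let $L\ge2$ and*
$$R\le K,\qquad R\le I+J-2L-1.\tag{11}$$
*Then Assumptions 1 and 2 hold generically. If $I\le J$, they also hold for generic $\mathbf A$, any $\mathbf C$ of full column rank, and any $\mathbf B$ with $b_\Sigma=\min(|\Sigma|L,J)$ for all $\Sigma$, such as a Vandermonde matrix with distinct generators.*

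**Proof of Corollary 5.4** We check (9) for the second statement. If $b_\Sigma=J$, its right-hand side is $I+J-1\ge R+2L$. If $b_\Sigma=|\Sigma|L$, its right-hand side is at least $|\Sigma|L+L$, and $(|\Sigma|-1)L\ge|\Sigma|$. The first statement follows, because the assumptions are Zariski-open conditions and are symmetric in the first two modes. ■

### 5.3 The exact generic range for large L

**Theorem 5.5** *Let $a=I-L$, $b=J-L$ and*
$$L_0=\frac{(a+b-1)!}{(a-1)!\,(b-1)!}.$$
*If $L\ge\max(2,L_0)$, then (4) is equivalent to $R\le I+J-2L-1$. In that case, Assumption 2 holds generically if and only if (4) holds.*

**Proof of Theorem 5.5** By Corollary 5.4, $R\le a+b-1$ implies that Assumption 2 holds generically, which implies (4). The right-hand side of (4) increases with $R$, so it remains to show that (4) fails for $R=a+b$. Let
$$n=C_I^{L+1}C_J^{L+1}=\frac{\prod_{i=2}^{a}(L+i)\,\prod_{i=2}^{b}(L+i)}{(a-1)!\,(b-1)!}.$$
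A comparison of the factors gives
$$C_{L+a+b}^{L+1}=\frac{\prod_{i=2}^{a+b}(L+i)}{(a+b-1)!}\ \ge\ n\,\frac{L+a+b}{L_0}\ \ge\ n+(a+b)\frac{n}{L_0}.$$
If $(a,b)\ne(1,1)$, then $n\ge L+2>L_0$, and (4) fails. If $a=b=1$, then (4) reads $1\ge L$, which is false. ■

Table 1 compares the bounds. The right-hand side of (5) is smaller than 1 in all its rows. More generally, $I+J-2L-1$ exceeds the right-hand side of (5) whenever $\min(I,J)-L\le((L+1)!)^2$. For fixed $L$ and sufficiently large $I$ and $J$, the bound (5) is the larger one. The three formats used in the simulations of [13] all satisfy (11).

| $I$ | $J$ | $L$ | Bound (3) | Bound (11) | Necessary bound (4) |
|---|---|---|---|---|---|
| 6 | 6 | 2 | 4 | 7 | 12 |
| 6 | 6 | 3 | 2 | 5 | 7 |
| 6 | 6 | 4 | – | 3 | 3 |
| 7 | 8 | 5 | – | 4 | 4 |
| 8 | 11 | 4 | 2 | 10 | 17 |
| 8 | 11 | 6 | – | 6 | 7 |

Table 1: Largest $R$ allowed by each bound when $K\ge R$. A dash means that no $R$ satisfies (3).

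## 6 Sharpness of the criterion

### 6.1 Large values of L

We first show that each inequality in (8) is needed as it stands, even for tensors with a unique BCD-$(L,L,1)$.

**Theorem 6.1** *Let $q\ge1$, $L\ge(2q+1)!/(q!)^2$, $I=J=L+q+1$ and $K\ge R=2q+2$. A generic decomposition (2) satisfies Assumption 1, (U), (T) and*
$$\dim U_{L+p}\le2p\quad(1\le p<q),\qquad\dim U_{L+q}=2q+1.$$
*Nevertheless, (1) has spurious solutions.*

**Proof of Theorem 6.1** Since $2L\ge J$, we generically have $b_\Sigma=J$ whenever $|\Sigma|\ge2$. As $R\le(q+1)^2$, Lemma 5.2(ii) gives Assumption 1, (U) and (T). Thus $N=R$.

For $1\le p<q$, put $j=q+1-p\ge2$. Lemma 5.2(i) gives
$$\dim U_{L+p}\le\max(1,\,R-j^2)\le R-2j=2p.$$
The set $U_{L+q}$ is defined by one determinant, which is not identically zero by the same lemma. Its dimension is therefore $R-1=2q+1$.

Finally, (4) fails by Theorem 5.5 with $a=b=q+1$. Hence $\dim\ker\tilde{\mathbf P}>R=N$. ■

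For $q=1$, the same argument applies to $L=3$, $I=J=5$ and $R=4$, where $\tilde{\mathbf P}$ has size $25\times35$.

The coefficient $1/2$ in Corollary 4.4 is optimal as well. For the dimensions of Theorem 6.1, every $R$-dimensional space of matrices has a nonzero kernel. Square matrices of corank at least $c$ have codimension $c^2$, so the minimal rank in a generic such space is $L+R/2-\lfloor\sqrt{R-1}\rfloor$.

### 6.2 Any value of L

For fixed $L$, generic spaces of $n\times n$ matrices have no spurious solutions until $R$ is of order $n^2$ [11]. One might therefore expect that, for fixed $L$, the bound $2q$ can be replaced by one that grows quadratically in $q$. The following construction shows that it cannot.

We use these known facts. For every $k\ge3$, there is a K3 surface $Y\subset\mathbb P^{2k}$ of degree $4k-2$ whose Picard group is generated by the hyperplane class. It is projectively normal [15], and its coordinate ring is Cohen–Macaulay with Hilbert series
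$$\frac{1+cz+cz^2+z^3}{(1-z)^3},\qquad c=2k-2.$$
Voisin [16, Theorem 1] proved that the Koszul cohomology group $K_{k,1}(Y,\mathscr O_Y(1))$ vanishes. By duality [8], this is equivalent to property $N_{k-2}$. Thus, in the minimal free resolution $\cdots\to F_1\to F_0$ of the ideal of $Y$, the module $F_i$ is generated in degree $i+2$ for $0\le i\le k-3$.

**Theorem 6.2** *For every $k\ge3$, there is a space $U$ of $(2k+1)\times(8k-5)$ matrices, of dimension $R=12k-10$, with the following properties.*

*(i) Every nonzero matrix in $U$ has rank at least $k-1=(R+2)/12$.*

*(ii) For every $L$ with $1\le L\le k-2$, the kernel of $\tilde{\mathbf P}$ is nonzero, although $N=0$.*

**Proof of Theorem 6.2** *Construction.* Choose three quadrics $f_1,f_2,f_3$ without a common zero on $Y$. They form a regular sequence in the coordinate ring of $Y$. The quotient ring $Q$ is generated in degree 1 and has Hilbert series $(1+cz+cz^2+z^3)(1+z)^3$. Hence
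$$\dim Q_1=2k+1,\quad\dim Q_2=8k-5,\quad\dim Q_3=12k-10,\quad\dim Q_6=1.$$
Choose bases $(u_i)$ of $Q_1$ and $(v_j)$ of $Q_2$. Let $U$ be the space of the matrices $[\varphi(u_iv_j)]_{ij}$, where $\varphi$ runs through the linear functionals on $Q_3$. The products $u_iv_j$ span $Q_3$, so $U$ is isomorphic to the dual of $Q_3$. We can thus identify $S_1$ with $Q_3$, and the $(i,j)$ entry of $\mathbf E(\mathbf x)$ with $u_iv_j$.

*Proof of (i).* Suppose that $\varphi\ne0$ gives a matrix of rank $\rho\le k-2$. The space
$$V=\{u\in Q_1\mid\varphi(uQ_2)=0\}$$
has codimension $\rho$ among the linear forms on $\mathbb P^{2k}$. It defines a linear subspace $\Lambda$ of dimension $\rho-1\le k-3$.

Every curve on $Y$ is linearly equivalent to a positive multiple of the hyperplane class, so it lies in at most one hyperplane. Since $\Lambda$ has codimension at least two, the scheme $Z'=Y\cap\Lambda$ is finite or empty. We can therefore apply Lemma 4.2, with $t=2$, to the minimal resolution of the ideal sheaf of $Y$. Condition (ii) of the lemma is property $N_{k-2}$, and condition (iii) holds because the complex is a resolution.

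Regard $\varphi$ as a functional on the cubics on $\mathbb P^{2k}$. It vanishes on the cubics that contain $\Lambda$ and on those that contain $Y$. By the lemma with $d=3$, it factors through $H^0(\mathscr O_{Z'}(3))$. Choose a linear combination $f$ of $f_1,f_2,f_3$ that vanishes at no point of $Z'$. By the lemma with $d=1$, the products of $f$ and the linear forms fill $H^0(\mathscr O_{Z'}(3))$. But $\varphi$ vanishes on these products, since $f=0$ in $Q$. Hence $\varphi=0$, a contradiction.

*Proof of (ii).* Multiplication in $Q$ gives a surjective map $S_2=\mathrm{Sym}^2Q_3\to Q_6\ne0$. It annihilates every minor
$$(u_iv_j)(u_{i'}v_{j'})-(u_iv_{j'})(u_{i'}v_j).$$
Thus the minors of order 2 do not span $S_2$.

A partial derivative of a minor of order $t$ of $\mathbf E(\mathbf x)$ is a linear combination of minors of order $t-1$. If the minors of order $L+1$ spanned $S_{L+1}$, repeated differentiation would show that those of order 2 span $S_2$. Hence $\mathfrak a_{L+1}\ne S_{L+1}$, and the kernel is nonzero by Property 2.3. Finally, $N=0$ by (i). ■

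**Corollary 6.3** *For every $L\ge1$, Theorem 4.3 becomes false if $2q$ is replaced by $13q$ in (8). It remains false if one also requires $U_{L+q}=\{0\}$ for all $q$ up to any prescribed value.*

**Proof of Corollary 6.3** Take $k\ge13L+3$ in Theorem 6.2. For $q<k-1-L$, we have $U_{L+q}=\{0\}$. For $q\ge k-1-L$, we have $\dim U_{L+q}\le12k-10\le13q$. The integer $k$ can be taken arbitrarily large. ■

The spaces of Theorem 6.2 contain no nonzero matrix of rank at most $L$. They show the limits of Theorem 4.3 for general tensors, and they are not slice spaces of decompositions that satisfy Assumption 1.

## 7 Conclusion

In this paper, we have studied what the mapping for rank-$L$ detection responds to, apart from the matrices of rank at most $L$. When these are finite in number up to scaling, a spurious solution requires a family of matrices of rank at most $L+q<\min(I,J)$ that has dimension larger than $2q$. In the absence of such families, and under Assumption 1, the SD-based algorithm computes every BCD-$(L,L,1)$ that is unique and satisfies the first-order condition (T). The value $2q$ is optimal when $L$ is large in terms of $q$, and linear growth in $q$ is optimal for every $L$.

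The criterion is sufficient but not necessary, and it does not decide whether (4) is generically sufficient in all formats. For small $L$, the best constant in place of 2 remains to be determined. Another possible extension is a quantitative version of Theorem 4.3, which would bound the smallest nonzero singular value of $\tilde{\mathbf P}$ and apply to noisy data.

## References

[1] K. Akin and J. Weyman, *Primary ideals associated to the linear strands of Lascoux's resolution and syzygies of the corresponding irreducible representations of the Lie superalgebra gl(m|n)*, J. Algebra, 310 (2007), pp. 461–490.

[2] D. A. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed., Springer, New York, 2005.

[3] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

[4] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

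[5] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms – part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[6] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[7] D. Eisenbud, M. Green, K. Hulek, and S. Popescu, *Restricting linear syzygies: algebra and geometry*, Compos. Math., 141 (2005), pp. 1460–1478. Numbering as in arXiv:math/0404516.

[8] M. Green, *Koszul cohomology and the geometry of projective varieties*, J. Differential Geom., 19 (1984), pp. 125–171.

[9] L. Gruson, R. Lazarsfeld, and C. Peskine, *On a theorem of Castelnuovo, and the equations defining space curves*, Invent. Math., 72 (1983), pp. 491–506.

[10] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *A complete hierarchy of linear systems for certifying quantum entanglement of subspaces*, arXiv:2210.16389, 2022.

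[11] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond*, in Proc. IEEE FOCS, 2023. Numbering as in arXiv:2212.03851, version of May 2023.

[12] A. Lascoux, *Syzygies des variétés déterminantales*, Adv. Math., 30 (1978), pp. 202–237.

[13] D. Nion and L. De Lathauwer, *A link between the decomposition of a third-order tensor in rank-(L,L,1) terms and simultaneous matrix diagonalization*, manuscript, May 2009.

[14] C. Raicu and J. Weyman, *The syzygies of some thickenings of determinantal varieties*, Proc. Amer. Math. Soc., 145 (2017), pp. 49–59. Numbering as in arXiv:1411.0151.

[15] B. Saint-Donat, *Projective models of K-3 surfaces*, Amer. J. Math., 96 (1974), pp. 602–639.

[16] C. Voisin, *Green's generic syzygy conjecture for curves of even genus lying on a K3 surface*, J. Eur. Math. Soc., 4 (2002), pp. 363–404.
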